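# How Much Can the Foundations Bear? The Exact Computational Limit of Fusing Embeddings and Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusing foundation model embeddings with weak sources promises accurate models without hand labels, even when source quality changes from point to point. We determine exactly how accurate such models can be in polynomial time, when the label is a linear threshold function of the embedding.

For conditionally independent sources with drifting accuracy and coverage, and for any loss, the limit is the largest Bayes risk among laws of label and votes whose vote marginal could have come from a single class. For the classification error of an end model, we allow arbitrary dependence among sources. The limit is then $\min\{1/2,\,2/(1+\kappa)\}$, for an index $\kappa$ that we compute as a product over sources in the independent case.

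One partition of the embedding space, computed without knowing the source model or the loss, attains all of these values. The matching lower bounds hold unconditionally for statistical query algorithms, and for all algorithms under subexponential hardness of Learning with Errors (LWE).

## 1 Introduction

Pretrained embeddings often make a task solvable by a linear probe. Weak supervision offers a way to train that probe from heuristics and crowd votes [1, 2]. Chen et al. [3] combine the two in Liger. They observe that the accuracy and coverage of a source depend on the input, so they partition the embedding space and fit a label model on each part. The bias in their error bound is proportional to the diameter of the parts.

In high dimension, parts of small diameter are exponentially numerous. This leaves open what *any* efficient fusion method can achieve. We study the question for an ideal embedding, in which the classes are linearly separable. With unlimited computation, the error then tends to zero. For efficient algorithms, earlier sharp results concern a single source that never abstains [4–6].

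We give an exact answer, based on one principle: **an efficient learner can refine a region until its votes look as if they came from one class, and in the worst case it can go no further.**

Our contributions are:

- **The exact limit of fusion.** For independent sources with drifting accuracy and coverage, we find the optimal polynomial-time risk for every loss. This includes the cross-entropy of a label model, the quantity studied in [3] (Theorem 2).
- **A formula for every source model.** For end models, we find the optimal error under arbitrary dependence, abstention and class asymmetry. Independent sources combine by a product rule (Theorem 3).
- **One partition for all of these problems.** Its number of parts does not depend on the dimension. Pooling the votes in each part gives an optimal end model without estimating any source accuracy (Algorithm 1).

As an example, take five independent sources, each correct with a probability that varies between 60% and 80%. Efficient training on their majority-vote pseudolabels cannot guarantee error below 41.5%. The limit for the raw votes is 0.82%.

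## 2 Background

We describe the learning problem (Section 2.1) and then the model of independent sources (Section 2.2).

### 2.1 Problem Setup

An input $x$ has an embedding $f(x)\in\mathbb Q^d$ of bounded bit length. Its label is $y=\operatorname{sgn}\langle w,f(x)\rangle$ for an unknown $w$, where the inner product is almost surely nonzero. The distribution of $x$ is arbitrary.

The votes $\lambda$ lie in a finite set $\Lambda$ of size $k$, for example $\{-1,0,1\}^m$, and have law $P_x$ given $x$. The learner sees independent copies of $(f(x),\lambda)$. For a function $g$ on $\Lambda$, write $g(P)=\sum_\lambda g(\lambda)P(\lambda)$.

A **source model** is a pair of nonempty compact sets $\mathcal P_+,\mathcal P_-$ of laws on $\Lambda$. An instance obeys the model if $P_x\in\mathcal P_y$ for all $x$. Let $K_\pm$ be the convex hull of $\mathcal P_\pm$.

The model is **separated** if $K_+\cap K_-=\emptyset$. Equivalently, there are $g:\Lambda\to[-1,1]$ and $\theta>0$ such that

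$$\sigma\, g(P)\ge\theta\qquad\text{for all }\sigma\in\{\pm1\},\ P\in K_\sigma. \tag{1}$$

Separated models are statistically easy. A classifier $h$ loses at least $2\theta\Pr(h\ne y)$ in the objective $\mathbb E[g(\lambda)h]$. Maximizing the empirical objective over halfspaces therefore reaches error $\varepsilon$ from $O(d/(\theta\varepsilon)^2)$ samples.

**Tasks.** A task consists of a finite action set and a bounded loss $\ell(\alpha,y,\lambda)$. A predictor maps $f(x)$ to a possibly random action. For a law $J$ of $(y,\lambda)$, let $U(J)=\min_\alpha\mathbb E_J\,\ell(\alpha,y,\lambda)$. An action may itself be a rule for reading the votes, so this covers three standard tasks.

| Task | Prediction uses | $U(J)$ |
|---|---|---|
| End model, 0–1 loss | $f(x)$ | $\min_y J(y)$ |
| Label model, 0–1 loss | $f(x),\lambda$ | $\sum_\lambda\min_y J(y,\lambda)$ |
| Label model, cross-entropy | $f(x),\lambda$ | $H_J(y\mid\lambda)$ |

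For cross-entropy, round predictions to a finite grid in $(0,1)$ so that neither class probability falls below $1-\varepsilon$ times its original value. This raises the loss by at most $-\log(1-\varepsilon)$ pointwise, so results for finite tasks apply.

**Computation.** A statistical query (SQ) learner [7] receives expectations of $[-1,1]$-valued functions up to a tolerance. For general learners we use the following assumption. It is a consequence of the standard subexponential LWE assumption [8, Section 2].

**Assumption 1.** Let $s$ be uniform on $\{\pm1\}^n$. Consider samples $(a,\langle a,s\rangle+e \bmod 1)$, with $a$ uniform on $[0,1)^n$ and $e$ Gaussian of width $O(n^{-5})$. For every $c<1$, no algorithm running in time $2^{O(n^c)}$ distinguishes these from uniform samples with constant advantage.

Fix a model and a task. A risk $V$ is **attainable** if, for each $\varepsilon>0$, some learner reaches risk $V+\varepsilon$ with probability $2/3$ on every instance. The learner and its predictor must run in time polynomial in $d$ and the bit length.

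A risk $V$ is **unbeatable** if, for each $\varepsilon>0$ and $c<1$, with $T=d^{(\log d)^c}$, risk $V-\varepsilon$ cannot be guaranteed with probability $2/3$ by either of the following:

- an SQ learner with $T$ queries of tolerance $1/T$;
- under Assumption 1, any learner running in time $T$, on embeddings whose entries have $\operatorname{polylog}(d)$ bits.

A risk that is both attainable and unbeatable is the **computational limit**.

### 2.2 Independent Sources with Drift

In the graphical model of [3], the sources are independent given $(x,y)$. Each has $x$-dependent probabilities of being correct, being wrong and abstaining. We constrain these only through lower bounds:

$$\Pr(\lambda_i=y\mid x)\ge p_i^{\rm c},\qquad \Pr(\lambda_i=-y\mid x)\ge p_i^{\rm w},\qquad \Pr(\lambda_i=0\mid x)\ge p_i^{\rm a}.$$

The remaining mass $\delta_i=1-p_i^{\rm c}-p_i^{\rm w}-p_i^{\rm a}>0$ is the **drift** of source $i$. It may be allocated differently at every $x$. A source may also be declared to have fixed coverage, in which case the third inequality is an equality.

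The **edge** of source $i$ is $\theta_i=p_i^{\rm c}-p_i^{\rm w}-\delta_i$. We assume $\theta_i>0$, which says that the source is better than random everywhere. We call this a **drift model**. It satisfies (1) with the mean vote $g(\lambda)=\frac1m\sum_i\lambda_i$.

## 3 Fusion Algorithm

Like Liger, our method partitions the embedding space. We ask that, within each part, the votes be nearly uncorrelated with a rescaled copy of the embedding. Such parts may have large diameter.

**Local Rescaling.** We first construct a few test functions whose span contains a substantial score with the sign of $y$.

**Lemma 1.** Given samples from any distribution on nonzero $z\in\mathbb Q^d$ of bounded bit length, one can compute in polynomial time functions $\psi_1,\dots,\psi_r$ with values in $[-1,1]$ and $r\le d$. With high probability they have the following property. For every $w$ with $\langle w,z\rangle\neq0$ almost surely, some $t=\sum_l v_l\psi_l$ with $\|v\|_1\le1$ satisfies

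$$t(z)\langle w,z\rangle\ge0\qquad\text{and}\qquad \mathbb E|t|\ge \frac1{16d^2}.$$

**Partitioning.** Let $e_\lambda\in\mathbb R^k$ be the indicator vector of $\lambda$. We learn a forecast $F$ of $e_\lambda$ from the embedding, using the update rule of multicalibration [9]. The parts are the level sets of the forecast.

> **Algorithm 1**
>
> **Input:** samples of $(f(x),\lambda)$ and a resolution $\eta\in(0,1)$.
>
> Cut $[0,1]^k$ into $M=\lceil k/\eta\rceil^k$ equal cubes. Set $\beta=\eta^2/(32kMd^2)$ and $F\equiv0$.
>
> 1. Let the parts be the preimages of the cubes under $F$. Estimate their masses to within $\eta/(4M)$.
> 2. For each part $C$ of estimated mass at least $\eta/(2M)$, apply Lemma 1 to the law of $f(x)$ given $C$. Add the test $\psi_0\equiv1$.
> 3. On fresh samples, estimate each $\mathbb E[\mathbf 1_C\,\psi_l\,(e_\lambda-F)_j]$ to within $\beta/2$.
> 4. If some estimate has absolute value at least $3\beta/2$, add $\pm\beta\mathbf 1_C\psi_l$ to $F_j$, with the sign of that estimate. Clip to $[0,1]$ and return to step 1. Otherwise, output the parts.

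**Inference.** Write $q_C$ for the center of the cube of part $C$, and $Q_C$ for the law of the votes on $C$. Let $\mathcal J$ be the compact convex set of laws of $(y,\lambda)$ whose class conditionals lie in $K_+$ and $K_-$. Write $Q_J$ for the vote marginal of $J$.

On part $C$, play the mixed action that minimizes the largest expected loss over

$$\mathcal J_C=\{J\in\mathcal J:\|Q_J-q_C\|_1\le2\eta\}. \tag{2}$$

This is a lookup table whose size does not depend on $d$.

For end models there is a simpler rule, the **pooled vote**, which labels all of $C$ by $\operatorname{sgn}g(q_C)$. In a drift model, Lemma 2 below shows that this agrees with the majority of all votes cast on the part, for every part of non-negligible mass.

## 4 Theoretical Analysis

We first treat general tasks (Section 4.1). We then give a closed form for end models (Section 4.2). Proofs are in the appendices.

### 4.1 Label Model Generalization Error

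For $\sigma\in\{\pm1\}$, define the **shadow** of $K_\sigma$ by

$$S_\sigma=\{(1+s)P-sP':\ s\ge0,\ P\in K_\sigma,\ P'\in K_{-\sigma}\}.$$

It contains $K_\sigma$, and it is closed when the model is separated.

**Lemma 2.** Suppose (1) holds and $\eta\le\theta/6$. With probability at least $0.9$, Algorithm 1 stops in time polynomial in $M$, $d$ and the bit length, and every part $C$ of mass at least $\eta/M$ satisfies

$$\|Q_C-q_C\|_1\le2\eta,\qquad \operatorname{dist}_1(Q_C,S_\sigma)\le 6\eta/\theta,$$

where $\sigma=\operatorname{sgn}g(q_C)=\operatorname{sgn}g(Q_C)$.

For a set $S$, let $V(S)=\max\{U(J):J\in\mathcal J,\ Q_J\in S\}$.

**Theorem 1.** Fix any source model and any task.

**(a)** If the model is separated, $V(S_+\cup S_-)$ is attainable by Algorithm 1 with rule (2).

**(b)** $V(K_+\cup K_-)$ is unbeatable. This remains true when $\|f(x)\|\le1$, the margin is at least $1/d$, and distinct inputs have embeddings at least an absolute constant apart.

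The last condition makes every conditional probability Lipschitz in the embedding, with an absolute constant. The smoothness assumption of [3] therefore does not remove the limit.

For independent sources, the two bounds meet.

**Theorem 2.** In every drift model and for every task, the computational limit is

$$\max\{U(J):\ J\in\mathcal J,\ Q_J\in K_+\cup K_-\}.$$

In particular, the optimal cross-entropy of an efficient label model is the maximum of $H_J(y\mid\lambda)$ over these laws.

Three features of this formula are worth noting.

- The constraint $Q_J\in K_+\cup K_-$ is the whole contribution of the embedding. If we drop it, the formula becomes the minimax risk of a fixed rule applied to the votes.
- The irreducible error $H(y\mid\lambda,x)$ of [3] is zero in our setting. The entire limit is computational.
- The constraint set is a union of two polytopes. The limit is computed by linear programming for 0–1 loss and by concave maximization for cross-entropy.

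### 4.2 Improvement from Additional Sources

**Definition 1 (Contrast).** For $\sigma\in\{\pm1\}$, let

$$\kappa_\sigma=\sup\Big\{\min_{P\in K_{-\sigma}}\phi(P)\ :\ \phi:\Lambda\to\mathbb R,\ \ |\phi(P)|\le1\text{ for all }P\in K_\sigma\Big\}\in[1,\infty].$$

The contrast of the model is $\kappa=\min(\kappa_+,\kappa_-)$.

**Theorem 3.** Consider the 0–1 error of an end model.

**(a)** For every source model, the computational limit is $\min\{1/2,\ 2/(1+\kappa)\}$.

**(b)** In a separated model, the pooled vote has error at most $2/(1+\kappa)+o(1)$ as $\eta\to0$, uniformly in $d$, with probability at least $0.9$. It uses no knowledge of the model other than $g$.

**(c)** Suppose the votes form conditionally independent groups, each with its own source model. Then $\kappa_\sigma$ is the product of the values of $\kappa_\sigma$ for the groups. In a drift model,

$$\kappa=\prod_{i=1}^m\Big(1+\frac{2\theta_i}{\delta_i}\Big).$$

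So the value of a source is set by its ratio of edge to drift. A barely informative source of nearly constant quality can be worth more than an accurate but erratic one.

Since $\delta_i\le1/2$, each factor is at least $1+4\theta_i$. Thus $O(\theta^{-1}\log(1/\varepsilon))$ sources of edge $\theta$ bring the limit below $\varepsilon$. Majority vote over non-abstaining sources needs order $\theta^{-2}\log(1/\varepsilon)$ of them.

When the model is known and there is a margin, a single linear probe reaches the limit. The following update adapts the Perspectron [10].

**Proposition 1.** Suppose $\|f(x)\|\le1$ and $y\langle w^*,f(x)\rangle\ge\gamma$ for a unit vector $w^*$. Let $\phi_\pm:\Lambda\to[-\Phi,\Phi]$ satisfy $|\phi_\sigma|\le1$ on $K_\sigma$ and $\phi_\sigma\ge\kappa'\ge1$ on $K_{-\sigma}$. Start at $w_1=0$. On the $t$-th sample $(f_t,\lambda_t)$, set $\sigma_t=\operatorname{sgn}\langle w_t,f_t\rangle$, with $\operatorname{sgn}0=1$, and

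$$G_t=\frac{(\phi_{\sigma_t}(\lambda_t)-1)\,\sigma_tf_t}{|\langle w_t,f_t\rangle|+\gamma},\qquad w_{t+1}=w_t-\frac{\gamma\,G_t}{(\Phi+1)\sqrt N}.$$

A uniformly random iterate among the first $N$ has expected error at most

$$\frac1{1+\kappa'}\Big(2+\frac{\Phi+1}{\gamma\sqrt N}\Big).$$

In a drift model we can take $\kappa'=\kappa$, with

$$\phi_\sigma(\lambda)=\prod_{i=1}^m\Big(1-\frac{2(\mathbf 1\{\lambda_i=\sigma\}-p_i^{\rm c})}{\delta_i}\Big). \tag{3}$$

## 5 Worked Example

Take $m$ independent sources that never abstain, each correct with a probability in $[0.6,0.8]$. Then $\theta_i=\delta_i=0.2$ and $\kappa=3^m$. The table gives worst-case errors, derived in Appendix B.3.

| Method | $m=1$ | $m=3$ | $m=5$ |
|---|---|---|---|
| Majority vote, no embedding | 40% | 35.2% | 31.7% |
| Best efficient end model from majority-vote pseudolabels | 50% | 45.6% | 41.5% |
| Best efficient end model from the raw votes | 50% | 7.1% | 0.82% |
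| Best efficient label model | 33.3% | 7.1% | 0.82% |

With one source, fusion at test time strictly beats both the vote and the end model. With three or more, the votes add nothing at test time in the worst case. Compressing them to a majority bit before training loses most of their value.

## 6 Related Work

**Weak supervision.** Classical label models assume constant source accuracies [11, 1, 2]. Liger [3] estimates input-dependent accuracies locally, and Egami and Shin [12] develop debiased inference from conditionally independent imperfect labels. Our setting allows accuracy functions that cannot be estimated at all.

**Noisy halfspaces.** With one source of constant accuracy, halfspaces are efficiently learnable [4]. One source with error rate varying in $[0,\nu]$ is the Massart model. There, error $\nu+\varepsilon$ against the noisy labels is achievable [5]. This is optimal for SQ algorithms [6], which sharpens [13], and optimal up to a constant factor under LWE [8].

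Our reduction takes three ideas from [8]: mixing over frequencies, removing samples near boundaries, and lifting by monomials. An exact formula cannot absorb a constant factor, so we give a self-contained construction that loses none. The use of Forster transforms for noisy halfspaces is due to [14], and we use the algorithm of [15].

**Multicalibration.** The update in Algorithm 1 comes from [9]. Gopalan et al. [16] showed that one partition with small conditional covariances serves many losses. Their guarantee concerns the observed outcome, whereas ours concerns a label that is never observed. Rule (2) is an instance of the maximum-entropy minimax principle [17].

## 7 Conclusion

We determined the computational limit of fusing a linearly separating embedding with weak sources. The answer is exact for all tasks in drift models, and for end-model error in all source models.

For other combinations of model and task, the two bounds of Theorem 1 may differ, and we do not know which is tight. The number of parts in Algorithm 1 is independent of $d$ but exponential in $|\Lambda|$, and the constant $\Phi$ in Proposition 1 can be exponential in $m$. The best dependence on $m$ remains open.

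## References

[1] A. Ratner, S. Bach, H. Ehrenberg, J. Fries, S. Wu, C. Ré. Snorkel: Rapid training data creation with weak supervision. VLDB 2018.

[2] D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian, C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. ICML 2020.

[3] M. Chen, D. Fu, D. Adila, M. Zhang, F. Sala, K. Fatahalian, C. Ré. Shoring up the foundations: Fusing model embeddings and weak supervision. arXiv:2203.13270.

[4] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[5] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075.

[6] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.

[7] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

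[8] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

[9] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.

[10] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

[11] A. P. Dawid, A. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. Applied Statistics, 1979.

[12] N. Egami, S. Shin. Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.

[13] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. arXiv:2012.09720.

[14] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS 2021.

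[15] I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008.

[16] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.

[17] P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. Annals of Statistics, 2004.

# Appendix

## A Additional Algorithmic Details

### A.1 Proof of Lemma 1

We use [15, Theorem 1.5] with accuracy $1/2$. Given finitely many nonzero points in $\mathbb Q^r$, a randomized polynomial-time algorithm returns one of the following with high probability:

- an invertible $A$ such that the unit vectors $Az/\|Az\|$ have second moment matrix at least $I/(2r)$;
- a proper subspace $W$ containing more than a fraction $\dim W/r$ of the points.

Apply this to a sample, making repeated points distinct by positive scaling. Whenever a subspace is returned, restrict to it and repeat. We end with a subspace $W$ of dimension $r\ge1$ that holds at least a fraction $r/d$ of the sample, together with a map $A:W\to\mathbb R^r$ as above.

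For each unit vector $u$, the sample mean of $\mathbf 1_W(z)\langle u,Az\rangle^2/\|Az\|^2$ is at least $1/(2d)$. Hence the event

$$\{z\in W,\ \ \langle u,Az\rangle^2\ge\|Az\|^2/(4d)\}$$

has empirical probability at least $1/(4d)$. Events of this form are intersections of two quadratic inequalities, so they have VC dimension $O(d^2)$. With polynomially many samples, the true probability is at least $1/(8d)$ for every $u$.

Define $\psi(z)=Az/\|Az\|_\infty$ on $W$, and $\psi=0$ elsewhere. Since $W$ has positive mass, $\langle w,\cdot\rangle$ is not identically zero on $W$. It is therefore a positive multiple of $\langle u,A\,\cdot\rangle$ there, for some unit $u$. Take $v=u/\sqrt d$. Then $\|v\|_1\le1$, the signs agree, and

$$\mathbb E|t|\ge\frac1{8d}\cdot\frac1{2\sqrt d}\cdot\frac1{\sqrt d}=\frac1{16d^2}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

**Termination.** Choose polynomial sample sizes so that, with probability $0.9$, all estimates and all calls to Lemma 1 succeed during the first $\beta^{-2}+1$ rounds.

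An update is made only when the true correlation has the estimated sign and absolute value at least $\beta$. It lowers $\mathbb E\|e_\lambda-F\|_2^2$ by at least $2\beta^2-\beta^2=\beta^2$, and clipping cannot raise this quantity. The quantity starts at $1$, so there are at most $\beta^{-2}$ updates. We evaluate $F$ by replaying the updates in rational arithmetic, which takes polynomial time.

**Decorrelation.** Let $C$ be a final part of mass at least $\eta/M$, and write $\mathbb E_C$ for expectation given $C$. Every test on $C$ satisfies

$$\|\mathbb E_C[\psi_l(e_\lambda-F)]\|_1\le 2\beta k\cdot\frac M\eta=\frac{\eta}{16d^2}.$$

Each cube has $\ell_1$ diameter at most $\eta$. The test $\psi_0$ thus shows that every point of the cube of $C$ lies within $2\eta$ of $Q_C$. This includes $q_C$ and all values of $F$ on $C$. For the score $t$ of Lemma 1, it follows that

$$\|\mathbb E_C[t\,(e_\lambda-Q_C)]\|_1\le3\eta\,\mathbb E_C|t|. \tag{4}$$

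**Geometry.** Let $A_\sigma=\mathbb E_C[|t|\mathbf 1\{y=\sigma\}]/\mathbb E_C|t|$, so that $A_++A_-=1$. Let $P_\sigma\in K_\sigma$ be the $|t|$-weighted average of $P_x$ on $C\cap\{y=\sigma\}$, chosen arbitrarily if $A_\sigma=0$. Put $\mu=A_+-A_-$. Since $t=y|t|$, inequality (4) reads

$$A_+P_+-A_-P_-=\mu Q_C+\xi,\qquad\|\xi\|_1\le3\eta.$$

Applying $g$ and using (1) gives $\mu\,g(Q_C)\ge\theta-3\eta\ge\theta/2$. So $\mu$ and $g(Q_C)$ share a sign $\sigma$, and both have absolute value at least $\theta/2$. Because $2\eta<\theta/2$, the number $g(q_C)$ has the same sign. Dividing by $\mu$ gives

$$Q_C+\xi/\mu=(1+s)P_\sigma-sP_{-\sigma},\qquad s=A_{-\sigma}/|\mu|.$$

The right side lies in $S_\sigma$, and $\|\xi/\mu\|_1\le6\eta/\theta$. $\blacksquare$

## B Proofs

We rescale the loss to lie in $[0,1]$.

### B.1 Proofs for Section 4.1

#### Proof of Theorem 1(a)

Let $C$ be a part of mass at least $\eta/M$. By Lemma 2, the law of $(y,\lambda)$ on $C$ lies in $\mathcal J_C$. This set is compact and convex. By the minimax theorem, rule (2) has risk at most $\max_{J\in\mathcal J_C}U(J)$ on $C$.

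Every $J\in\mathcal J_C$ has $Q_J$ within $4\eta+6\eta/\theta$ of the closed set $S_+\cup S_-$. Since $\mathcal J$ is compact and $U$ is continuous, the maximum of $U$ over all such $J$ tends to $V(S_+\cup S_-)$ as $\eta\to0$. The remaining parts have total mass at most $\eta$. $\blacksquare$

#### A hidden bit

Theorem 1(b) rests on a way to hide one bit in an embedding. Let $q$ be a prime in $[n^5,2n^5]$ and let $\mathbb T_q=\frac1q\mathbb Z/\mathbb Z$. Write $\|\cdot\|_{\mathbb T}$ for distance to the nearest integer.

A law of $(a,b)\in\mathbb T_q^n\times\mathbb T_q$ is **null** if it is uniform. It is **planted** with secret $s\in\{\pm1\}^n$ if $a$ and $b$ are each uniform and $\|b-\langle a,s\rangle\|_{\mathbb T}\le n^{-3}$ always.

**Lemma 3.** Fix $p\in[0,1)$ and $\varepsilon'>0$. For large $n$, there is a randomized polynomial-time map that either discards $(a,b)$ or outputs $(z,u,B)$ with $B\in\{0,1\}$. There are also $d=2^{O(\sqrt n\log^3n)}$ and a map $f_0(z,u)$ into the unit ball of dimension at most $d/2$, computable in time $\operatorname{poly}(d)$.

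The discard probability is $o(1)$, and it is the same under null and planted laws. Conditioned on an output, the following hold.

**(i)** Under the null law, $(z,u,B)$ is within total variation $o(1)$ of a law in which $B\sim\mathrm{Bernoulli}(p)$ is independent of $(z,u)$.

**(ii)** Under a planted law, some unit $w$ has $|\langle w,f_0\rangle|\ge2/d$ almost surely. The label $y=\operatorname{sgn}\langle w,f_0\rangle$ satisfies $\Pr(y\ne1-2B)=o(1)$, and

$$\Pr(B=1\mid z,u)=1\ \text{ if }y=-1,\qquad \Pr(B=1\mid z,u)\le(1+\varepsilon')p\ \text{ if }y=+1.$$

*Proof.* Choose an integer $\Gamma\ge2$ with $\ln(16\Gamma)/\ln\Gamma<1+\varepsilon'$. Set

$$c_0=\frac1{100\Gamma},\qquad L=\lceil10\ln n\rceil,\qquad R=\lceil\sqrt n\,L^2\rceil.$$

**Step 1: a coupling that hides a frequency.** Let $z^\circ$ be a sum of $L$ independent uniform variables on $[-1,1]$. Let $\mathcal Z$ be the law of $z^\circ$ rounded to the nearest multiple of $n^{-10}$. This law is symmetric and has polynomially many atoms, with rational masses.

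For $\omega\in[1/2,3/2]$ and $j\ne0$, the $j$-th Fourier coefficient of $\omega z^\circ\bmod1$ has modulus at most $(\pi|j|)^{-L}$. So the distribution function $G$ of $\omega z^\circ\bmod 1$ is within $n^{-10}$ of the identity on $[0,1)$. Round the uniform variable $G(\omega z^\circ\bmod1)$ down to $\mathbb T_q$. This couples $z_i\sim\mathcal Z$ with a uniform $a_i\in\mathbb T_q$ so that

$$\|\omega z_i-a_i\|_{\mathbb T}\le2n^{-5}.$$

For rational $\omega$, a coupling with this property can be computed by linear programming.

**Step 2: the map.**

1. Draw $B\sim\mathrm{Bernoulli}(p)$.
2. Draw $v$ with $\ln v$ uniform, where $v\in[1,\Gamma]$ if $B=1$ and $v\in[1/4,4\Gamma]$ if $B=0$. Set $\omega=1+c_0v/R$.
3. Independently for each $i$, draw $z_i$ given $a_i$ from the coupling for $\omega$.
4. Let $u$ be $b-c_0v(1-B)$, rounded to the nearest multiple of $1/n$ modulo $1$.
5. If $B=1$, set $\tau_-=-1/(4v-1)$ and $\tau_+=4\Gamma/(4\Gamma-v)$. Discard the sample if $\|b-\omega R\tau_\pm\|_{\mathbb T}\le n^{-1/4}$ for either sign.

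The map needs $v$ only to accuracy $n^{-10}$. We analyze it with $v$ real, since the slack in the bounds below absorbs this rounding.

Before discarding, $z\sim\mathcal Z^n$ is independent of $(B,v)$. The discard probability depends only on the law of $b$, and it is $O(n^{-1/4})$. Under the null law, $u$ is within $O(n/q)$ of uniform given $(z,B,v)$. This proves (i).

Now fix a planted law. Put $t=\langle z,s\rangle$ and $\tau=t/R$, and define the **phase** $\chi=c_0v(\tau-1+B)$. Step 1 gives $\|b-\omega t\|_{\mathbb T}\le n^{-3}+2n^{-4}$. Therefore

$$\|b-c_0v(1-B)-(t+\chi)\|_{\mathbb T}\le n^{-2},\qquad\|u-(t+\chi)\|_{\mathbb T}\le1/n. \tag{5}$$

**Step 3: exposed and covered samples.** When $B=0$, the phase lies in the interval $I(\tau)$ with endpoints $c_0(\tau-1)/4$ and $4c_0\Gamma(\tau-1)$. When $B=1$, the phase minus these endpoints equals, respectively,

$$c_0(v-\tfrac14)(\tau-\tau_-)\qquad\text{and}\qquad-c_0(4\Gamma-v)(\tau-\tau_+).$$

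A retained sample with $B=1$ has $|\tau-\tau_\pm|\ge n^{-1/4}/(2R)$. For large $n$, its phase is thus at least $10/n$ from both endpoints. There are two cases.

- The sample is **exposed** if $\tau_-<\tau<\tau_+$. Then $\chi\notin I(\tau)$ and $-1/3\le\tau\le4/3$.
- Otherwise it is **covered**. Then $\chi\in I(\tau)$, and $|\chi|\ge c_0\max(|\tau|,|\tau-1|/4)\ge c_0/8$.

A covered sample has $|\tau|\ge1/(4\Gamma)$. Since $\mathbb E\tau^2\le nL^2/R^2\le L^{-2}$ before discarding, covered samples have probability $o(1)$.

**Step 4: a halfspace that picks out the exposed samples.** For each $u$, let

$$N_u=\{t':\operatorname{dist}(u-t',\,I(t'/R)+\mathbb Z)\le1/n\}.$$

By (5), covered samples and samples with $B=0$ have $t\in N_u$.

We claim that exposed samples have $\operatorname{dist}(t,N_u)\ge1/n$. Suppose instead that $t'\in N_u$ and $|t-t'|<1/n$. By (5), some $\chi'\in I(t'/R)$ has $\|\chi-\chi'\|_{\mathbb T}\le3/n$. Both phases are less than $0.1$ in absolute value, so $|\chi-\chi'|\le3/n$. The endpoints of $I(t'/R)$ and $I(\tau)$ differ by at most $1/n$. Hence $\operatorname{dist}(\chi,I(\tau))\le4/n$, contradicting Step 3.

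The set $N_u$ is the union over integers $j$ of the sets

$$\{t':\ t'+\min I(t'/R)-1/n\le u+j\le t'+\max I(t'/R)+1/n\}.$$

Both bounding functions are continuous and increasing in $t'$, so each of these sets is a closed interval. At most $5R$ of them meet $[-2R,2R]$. Thus $(-2R,2R)\setminus N_u$ consists of at most $6R$ open intervals.

Over those intervals $(\alpha,\alpha')$ that have length at least $2/n$, form the product

$$r_u(t)=\prod\Big(t-\alpha-\frac1{2n}\Big)\Big(t-\alpha'+\frac1{2n}\Big).$$

This polynomial has degree at most $D=12R$. It is negative on exposed samples and positive on all other retained samples. On every retained sample, $|r_u(t)|\ge(2n)^{-D}$. As a polynomial in $z$, its coefficients have $\ell_1$ norm at most $(n+2R)^D\le(2n)^D$.

Let $f_0(z,u)$ have one block for each of the $n$ values of $u$. The block of the actual $u$ lists the monomials in $z$ of degree at most $D$, divided by $(1+nL)^D$. The other blocks are zero. Then $\|f_0\|\le1$, and the dimension is at most $n(n+1)^D$.

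Let $w$ be the concatenation of the coefficient vectors of the $r_u$, normalized to unit length. Its margin is at least $n^{-1}(2n)^{-2D}(1+nL)^{-D}$. With $d=n^{4D}$, the dimension and margin bounds hold for large $n$. Moreover, $y=-1$ exactly on the exposed samples. So $y=-1$ forces $B=1$, and $\Pr(y\neq1-2B)=o(1)$.

**Step 5: the posterior when $y=+1$.** Fix such a pair $(z,u)$. Probabilities in this step refer to the experiment before discarding. Let $I_j^+$ be the closed interval of radius $\frac1{2n}+n^{-2}$ centered at $u+j-t$. Let $I_j^-$ be the open interval of radius $\frac1{2n}-n^{-2}$ with the same center. By (5), the output $u$ requires $\chi\in\bigcup_jI_j^+$, and it is implied by $\chi\in\bigcup_jI_j^-$.

A retained sample with $B=1$ and this $(z,u)$ is covered. We therefore need only those $j$ for which $I_j^+$ contains a covered phase. For such $j$, Step 3 shows that $I_j^+\subset I(\tau)$, that $\tau\notin\{0,1\}$, and that $1/|\chi|$ varies over $I_j^+$ by a factor $1+O(1/n)$.

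Given $z$ and $B=1$, the phase has density at most $1/(|\chi|\ln\Gamma)$. Given $z$ and $B=0$, it has density exactly $1/(|\chi|\ln(16\Gamma))$ on $I(\tau)$. Hence

$$\Pr(\chi\in I_j^+\mid z,B=1)\le(1+O(1/n))\,\frac{\ln(16\Gamma)}{\ln\Gamma}\,\Pr(\chi\in I_j^-\mid z,B=0).$$

Sum over these $j$. The intervals $I_j^-$ are disjoint, and samples with $B=0$ are never discarded. For large $n$, the posterior odds of $B=1$ among retained samples are thus at most $(1+\varepsilon')p/(1-p)$. The posterior probability is then at most $(1+\varepsilon')p$. $\blacksquare$

#### Proof of Theorem 1(b)

Let $J$ attain $V=V(K_+\cup K_-)$. By symmetry, assume

$$Q_J=\rho P_-+(1-\rho)P_+\in K_+,$$

where $\rho=J(y=-1)$ and $P_\pm\in K_\pm$ are the class conditionals. Let $J_p$ be $J$ with $\rho$ replaced by $p$. By continuity, we can choose a rational $p$ and $\varepsilon'>0$ with $(1+\varepsilon')p\le\rho$ and $U(J_p)\ge V-\varepsilon/2$.

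**The examples.** Run Lemma 3. Draw $\lambda\sim P_-$ if $B=1$, and $\lambda\sim P_+$ otherwise. Let $x=(z,u,\zeta)$, where $\zeta$ is a uniform $n$-bit tag.

Encode $x$ by an efficiently computable binary code of constant relative distance. Write the codeword as a sign vector $\mathrm{Enc}(x)$, scaled by a fixed rational so that its norm lies in $[1/2,1]$. Set $f(x)=\frac12(f_0(z,u),\mathrm{Enc}(x))$, padded with zeros to dimension $d$. Under a planted law, this embedding has the stated norm, margin and separation. Its entries have $\operatorname{polylog}(d)$ bits.

Under a planted law, the vote law at $x$ is $P_-$ when $y=-1$. When $y=+1$, it lies on the segment from $P_+$ to $Q_J$. In both cases it belongs to $K_y$.

For a predictor $h$, define $\tilde L(h)=\mathbb E\,\ell(h(f(x)),1-2B,\lambda)$. Lemma 3 gives two facts.

- Under the null law, every $h$ has $\tilde L(h)\ge U(J_p)-o(1)\ge V-\varepsilon/2-o(1)$.
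- Under a planted law, $\tilde L(h)$ is within $o(1)$ of the risk of $h$.

**From $K_y$ to $\mathcal P_y$.** Write the vote law at each $x$ as a finite mixture of members of $\mathcal P_y$. Draw one member from this mixture, independently for each $x$. Every such **assignment** is a valid instance of the model.

Averaged over assignments, $N$ examples are within total variation $N^22^{-n}$ of the examples above, because the two processes agree unless a tag repeats. Each $x$ has mass at most $2^{-n}$. By Hoeffding's inequality, the assignment moves the mean of a fixed $[-1,1]$-valued function by more than $\Delta$ with probability at most

$$2\exp(-\Delta^22^{n-1}). \tag{6}$$

A predictor learned from $N=2^{o(n)}$ examples depends on the assignment only at those examples, which have total mass $o(1)$. Condition on them and apply (6) to the other inputs. With probability $1-o(1)$, the predictor's risks with and without the assignment differ by $o(1)$.

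**General learners.** Suppose a learner guarantees risk $V-\varepsilon$ in time

$$d^{(\log d)^c}\le 2^{n^{(1+c)/2+o(1)}}.$$

We may assume $c>0$. Round the samples of Assumption 1 down to $\mathbb T_q$. Uniform samples become null. LWE samples become planted once the Gaussian is truncated to $|e|\le n^{-4}$, which costs $e^{-\Omega(n^2)}$ in total variation per sample.

Generate examples as above and run the learner within its time bound. Then estimate $\tilde L(h)$ on fresh examples, which is possible because the reduction knows $B$. Report "LWE" if the estimate is below $V-3\varepsilon/4$. This happens with probability $o(1)$ on uniform samples and at least $2/3-o(1)$ on LWE samples. Since $(1+c)/2<1$, this contradicts Assumption 1.

If $K_\pm$ are rational polytopes, $J$ can be taken rational at an arbitrarily small cost in $V$. For general real models, we read Assumption 1 against nonuniform algorithms, which receive $n$ bits of each entry of $P_\pm$ as advice.

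**SQ learners.** We use the standard orthogonality argument for parities [7], applied to the planted laws with $b=\langle a,s\rangle$ exactly. Identify $\mathbb T_q$ with $\mathbb Z_q$.

For a query, let $\Psi(a,b)\in[-1,1]$ be the conditional expectation, given $(a,b)$, of the query times the indicator that the sample is retained. The planted and null means of $\Psi$ differ by

$$\Delta_s=\sum_{j\in\mathbb Z_q\setminus\{0\}}\hat\Psi(-js,j).$$

The frequencies $(-js,j)$ are distinct for distinct pairs $(s,j)$. Cauchy–Schwarz and Parseval give $\sum_s|\Delta_s|^2\le q$. So at most $16q\,2^{n/2}$ secrets have $|\Delta_s|>2^{-n/4}/4$. The retention probability is the same under both laws and is at least $1/2$. For every other secret, the planted and null means of the query therefore differ by at most $2^{-n/4}/2$.

Fix the learner's randomness. Answer up to $2^{n/4}$ queries by their null means, and treat $\tilde L(h)$ for the resulting output $h$ as one more query. Draw the secret and the assignment at random. By the count above and (6), with probability $1-o(1)$ all the answers are valid to tolerance $2^{-n/4}$, and $h$ has risk at least $V-\varepsilon/2-o(1)$. Averaging over the learner's randomness gives an instance on which it fails with probability $1-o(1)$. Finally, $2^{n/4}\ge d^{(\log d)^c}$ for large $n$. $\blacksquare$

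#### Proof of Theorem 2

Every $Q_J$ lies in $\operatorname{conv}(K_+\cup K_-)$. By Theorem 1 and symmetry, it suffices to prove

$$S_+\cap\operatorname{conv}(K_+\cup K_-)\subset K_+.$$

Let $\underline P_i=(p_i^{\rm c},p_i^{\rm w},p_i^{\rm a})$, indexed by the votes $(+1,-1,0)$. The three laws $E_{i,j}=\underline P_i+\delta_ie_j$ form a basis of $\mathbb R^3$. In this basis, a law $P$ has coordinates $(P(j)-\underline P_i(j))/\delta_i$.

For a law of source $i$ allowed when $y=+1$, all three coordinates are nonnegative. For a law allowed when $y=-1$, coordinate $+1$ is at most $-\theta_i/\delta_i<0$, and the other two are nonnegative.

The products $E_{\mathbf j}=\bigotimes_iE_{i,j_i}$ form a basis of $\mathbb R^\Lambda$. Call $\mathbf j$ admissible if $j_i\neq0$ for every source of fixed coverage. Inadmissible coordinates vanish on both $K_+$ and $K_-$, and $K_+$ is the convex hull of the admissible $E_{\mathbf j}$.

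Call $\mathbf j$ even or odd according to its number of entries equal to $+1$. All coordinates are nonnegative on $K_+$. On $K_-$, even coordinates are nonnegative and odd coordinates are nonpositive.

Now let $Q\in S_+\cap\operatorname{conv}(K_+\cup K_-)$. Its even coordinates are nonnegative because $Q$ is a mixture of the two classes. Its odd coordinates are nonnegative because $Q=(1+s)P-sP'$ with $P\in K_+$ and $P'\in K_-$. Its inadmissible coordinates vanish, and its coordinates sum to one. Hence $Q\in K_+$. $\blacksquare$

### B.2 Proofs for Section 4.2

We state the next lemma for $\sigma=+1$. The other sign is symmetric.

**Lemma 4.** If $\kappa_+<\infty$, there are $P_-\in K_-$ and $P_+,Q\in K_+$ with

$$P_-=\tfrac{\kappa_++1}2\,Q-\tfrac{\kappa_+-1}2\,P_+. \tag{7}$$

*Proof.* Let $\mathcal B=\operatorname{conv}(K_+\cup-K_+)$. If $K_-$ missed $\kappa_+\mathcal B$, strict separation would give a $\phi$ with

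$$\min_{K_-}\phi>\kappa_+\max_{K_+}|\phi|.$$

A suitable multiple of $\phi$ would then contradict the definition of $\kappa_+$. So some $P_-\in K_-$ equals $\kappa_+(\alpha Q-(1-\alpha)P_+)$, with $\alpha\in[0,1]$ and $Q,P_+\in K_+$. Comparing total masses gives $\kappa_+(2\alpha-1)=1$, which yields (7). $\blacksquare$

#### Proof of Theorem 3

**Lower bound in (a).** If $\kappa=\infty$, there is nothing to prove. Otherwise assume $\kappa=\kappa_+$. Equation (7) says that $Q=\rho P_-+(1-\rho)P_+\in K_+$, with $\rho=2/(1+\kappa)$. By convexity, the mixture stays in $K_+$ for any smaller weight on $P_-$. Take the weight $\min(\rho,1/2)$ and apply Theorem 1(b).

**Part (b), and the upper bound in (a).** Let $C$ be a part of mass at least $\eta/M$. Let $\sigma$ be its pooled vote, and let $e_C$ be the error on it. Take any $\phi$ with $|\phi|\le1$ on $K_\sigma$ and $\phi\ge\kappa'\ge1$ on $K_{-\sigma}$. Then $\phi\le(1+s)-s\kappa'\le1$ on $S_\sigma$. Lemma 2 gives

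$$\kappa'e_C-(1-e_C)\le\phi(Q_C)\le1+6\eta\|\phi\|_\infty/\theta.$$

So $e_C\le(2+6\eta\|\phi\|_\infty/\theta)/(1+\kappa')$. The other parts have total mass at most $\eta$. Letting $\eta\to0$ and then $\kappa'\uparrow\kappa$ proves (b).

A fair coin has error $1/2$, and a model that is not separated has $\kappa=1$. This completes (a).

**Part (c).** Let $\kappa^{(i)}$ be the value of $\kappa_+$ for group $i$. Suppose $|\phi_i|\le1$ on that group's $K_+$ and $\phi_i\ge\kappa_i'\ge1$ on its $K_-$. Then $\prod_i\phi_i$ has the same properties for the joint model, with constant $\prod_i\kappa_i'$. This holds for product laws by independence, and for their mixtures by linearity. So $\kappa_+\ge\prod_i\kappa^{(i)}$.

For the reverse inequality, assume all the $\kappa^{(i)}$ are finite and tensor the identities (7). This writes a member of $K_-$ as a signed combination of members of $K_+$, whose absolute coefficients sum to $\prod_i\kappa^{(i)}$. Any $\phi$ bounded by $1$ on $K_+$ is at most this product on that member.

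Finally, consider one drifting source. The corresponding factor of (3) has mean in $[-1,1]$ when $y=\sigma$, and mean at least $1+2\theta_i/\delta_i$ when $y=-\sigma$. Conversely, the law for $y=-1$ that puts all the drift on the wrong vote equals

$$(1+\theta_i/\delta_i)E_{i,-1}-(\theta_i/\delta_i)E_{i,+1}.$$

By symmetry, both contrasts equal $1+2\theta_i/\delta_i$. $\blacksquare$

#### Proof of Proposition 1

Condition on $w_t$ and $x_t$. The mean of $\langle G_t,w_t-w^*\rangle$ is

$$\big(\phi_{\sigma_t}(P_{x_t})-1\big)\cdot\frac{|\langle w_t,f_t\rangle|-\sigma_t\langle w^*,f_t\rangle}{|\langle w_t,f_t\rangle|+\gamma}.$$

If $\sigma_t\ne y$, the first factor is at least $\kappa'-1\ge0$ and the second is at least $1$. If $\sigma_t=y$, the first factor lies in $[-2,0]$ and the second is at most $1$, so the product is at least $-2$. Therefore

$$\mathbb E\langle G_t,w_t-w^*\rangle\ge(1+\kappa')\,\mathbb E\operatorname{err}(w_t)-2.$$

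Also $\|G_t\|\le(\Phi+1)/\gamma$. Telescoping $\|w_t-w^*\|^2$ gives

$$\sum_{t\le N}\langle G_t,w_t-w^*\rangle\le(\Phi+1)\sqrt N/\gamma.$$

Take expectations and divide by $N$. $\blacksquare$

### B.3 Calculations for Section 5

The majority of three sources is correct with a probability in $[0.648,0.896]$. For five sources the range is $[0.68256,0.94208]$. Every value in these ranges occurs. The first row of the table follows from the lower endpoints. The second row is Theorem 3 applied to the majority bit as a single source. The third row is $2/(1+3^m)$.

For the fourth row, write laws as pairs $(P(+1),P(-1))$. Let

$$P_1=(0.6,0.4),\qquad P_2=(0.8,0.2),\qquad P_0=2P_1-P_2=(0.4,0.6).$$

Give class $-1$ the measure $\mu_-=P_0^{\otimes m}$, and give class $+1$ the measure

$$\mu_+=\tfrac12\big[(2P_1+P_2)^{\otimes m}-P_0^{\otimes m}\big].$$

Both $\mu_+$ and $\mu_++\mu_-$ are nonnegative combinations of products of $P_1$ and $P_2$. After division by the total mass $(3^m+1)/2$, this is a feasible law in Theorem 2.

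Since $2P_1+P_2\ge\frac53P_0$ coordinatewise, we have $\mu_+\ge\mu_-$ for $m\ge3$. The Bayes error of this law is then $2/(1+3^m)$, which matches the upper bound for end models.

For $m=1$, consider a feasible law with $Q_J\in K_+$ and $J(y=-1)=\rho$. Always predicting $+1$ has error $\rho$. Following the vote has error at most $0.4-0.2\rho$. The smaller of the two is at most $1/3$. Equality holds at $\rho=1/3$, with class conditionals $P_0$ and $(0.7,0.3)$.
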